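# Limits of Nearest-Neighbor Proxies for Shapley Importance over Machine Learning Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Datascope (Karlaš et al., 2024) makes Shapley importance tractable by replacing a machine learning (ML) pipeline with one that has short provenance formulas, and the model with a $K$-nearest neighbor (KNN) proxy. We determine how far this strategy can be taken. Consider $N$ source tuples, utilities in $[0,1]$, and surrogates whose provenance formulas are in disjunctive normal form with at most $d$ literals per term. The deciding quantity is $d^2K$. If $d^2K=o(N)$, a two-feature standard scaler followed by 1-NN defeats every surrogate: with high probability over a simple data distribution, the relative error of the Shapley vector is at least $1-o(1)$. If $d^2K=\omega(N)$ and $K$ is odd, every utility has a surrogate that reproduces all its Shapley values up to a common factor $1-o(1)$. For odd $K$ and all $N$ and $d$, we also describe the set of attainable Shapley vectors up to an absolute constant. The lower bounds are unconditional and concern values rather than rankings. The constructions are existence results that use self-joins and weighted validation tuples.

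## 1 Introduction

The Shapley value assigns each training tuple a share of the credit or blame for the quality of a model (Ghorbani & Zou, 2019). Its definition involves training on every subset of the data. Efficient methods therefore often compute the Shapley value of a simpler learner, most commonly KNN (Jia et al., 2019).

Karlaš et al. (2024) extend this idea to data preparation. Their system, Datascope, approximates a pipeline by a *canonical* one, in which a constant number of source tuples decides whether a given prepared tuple exists. Operators that aggregate over the dataset, such as scalers, are fitted once and frozen. With a KNN proxy and an additive quality metric, they obtain polynomial-time algorithms for maps, forks and one-to-many joins.

Their evidence for the quality of these approximations is experimental. If an approximation fails on some pipeline, one could try to improve it by keeping several fitted versions of each tuple, adding joins, learning the distance, or raising $K$. A counterexample to freezing says nothing about these options. To see what they can achieve, one has to know which Shapley vectors the whole family of surrogates can produce.

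**Contributions.** We answer this question for utilities in $[0,1]$, in terms of the provenance width $d$ and the number of neighbors $K$.

- We prove that any $j\ge d^2K$ source tuples have total absolute importance at most $d\sqrt K\,(3+\ln(j/(d^2K)))$. The bound allows negation, disjunction and any rule for scoring the neighbors. (section 3)
- For odd $K$, we show that every utility has an accurate surrogate once $d^2K\gg N$. Below this threshold, we characterize the attainable Shapley vectors up to an absolute constant. In this sense, width $d$ is worth a factor $d^2$ in the number of neighbors. (section 4)
- We give two elementary pipelines that require $d^2K=\Omega(N)$. For fixed odd $K$, their smallest accurate surrogates have size $\exp(\Theta(\sqrt N))$, even if the width is unrestricted. (section 5)

## 2 Problem: Preserving the Shapley Value with a Surrogate Pipeline

**Shapley Value.** We encode a subset of the $N$ source tuples by $x\in\{0,1\}^N$. A *utility* is a function $u:\{0,1\}^N\to[0,1]$. Let $\partial_i u$ be its value with $x_i=1$ minus its value with $x_i=0$. Write $\mathbb E_p$ for expectation over independent bits of mean $p$, and put $q=1-p$. The Shapley vector $\varphi(u)$ is given by (Owen, 1972)

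$$\varphi_i(u)=\int_0^1\mathbb E_p[\partial_i u]\,dp. \tag{1}$$

**Surrogates.** A *term* is a conjunction of literals on distinct variables. Negated literals and the empty term are allowed. A *$(d,K)$-surrogate* consists of:

1. finitely many prepared tuples, each with a provenance formula that is a disjunction of terms with at most $d$ literals;
2. finitely many validation tuples, with nonnegative weights summing to one;
3. for each validation tuple, a linear order on the prepared tuples and a score in $[0,1]$ for every set of at most $K$ of them.

A prepared tuple is *present* at $x$ if its formula is true. Each validation tuple *selects* the first $K$ present tuples in its order, or all of them if there are fewer. The utility $u^*(x)$ of the surrogate is the weighted mean of the scores of the selected sets. Its *size* $M\ge1$ is the total number of terms.

This definition includes Datascope's KNN accuracy utility. Maps, forks and frozen scalers have $d=1$, and a star join with $k$ auxiliary tables has $d=k+1$. It also covers every pipeline in which presence can be tested by reading $d$ bits of $x$, even adaptively, since the accepting paths of the test are terms.

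We call a surrogate *plain* if each formula is a single term without negations, and $u^*$ is the weighted accuracy of majority-vote KNN with two labels and one real feature. Our lower bounds hold for all surrogates, and our constructions are plain.

**Core Technical Problem.** *For which $d$ and $K$ is there a surrogate with $\varphi(u^*)\approx\varphi(u)$, if it may be designed with full knowledge of $u$?* Throughout, $Q:=d^2K$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Importance under Bounded Provenance

Let $\|z\|_{(j)}$ be the sum of the $j$ largest absolute entries of a vector $z$. We first ask how much importance a surrogate can hand out.

**Problem 1.** Bound $\|\varphi(u^*)\|_{(j)}$ over all $(d,K)$-surrogates $u^*$.

### 3.1 Witnesses

Fix one validation tuple and let $f(x)$ be its score. Order the terms within each formula arbitrarily. A *witness* at $x$ is the first true term of a selected tuple. We write $|\tau|$ for the number of literals in a term $\tau$.

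The witnesses contain at most $dK$ variables, which gives $pq\sum_i|\mathbb E_p\partial_if|\le dK$. Our main tool replaces $K$ by $\sqrt K$, however the terms overlap.

**Lemma 3.1. (Witness Inequality)** *For every $0<p<1$,*

$$pq\sum_{i=1}^N\big|\mathbb E_p[\partial_i f]\big|\;\le\;\frac12\Big(\mathbb E_p\sum_{\tau\text{ witness}}|\tau|^2\Big)^{1/2}\;\le\;\frac{d\sqrt K}{2}.$$

The proof, in subsection C.1, is a second-moment computation. The cross term of two variables vanishes unless they share a witness, so $Kd^2$ pairs contribute instead of $K^2d^2$.

### 3.2 Bounding the Total Importance

Integrating over $p$ gives the following theorem, proved in subsection C.2.

**Theorem 3.1.** *Every $(d,K)$-surrogate $u^*$ of size $M$ satisfies*

$$\|\varphi(u^*)\|_{(j)}\le\sqrt Q\,\big(3+\ln(j/Q)\big)\qquad\text{for }Q\le j\le N. \tag{2}$$

*Whatever its width, it also satisfies*

$$\|\varphi(u^*)\|_1\le7\sqrt N\,\Big(\frac{K(2+\ln M)^2}{N}\Big)^{1/6}. \tag{3}$$

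A general utility can have total importance of order $\sqrt N$. By (2), a surrogate reaches this order only if $Q=\Omega(N)$.

## 4 Shapley Values Attainable by Surrogates

We now turn to the converse.

**Problem 2.** Given $N$, $d$ and an odd $K$, describe the Shapley vectors of $(d,K)$-surrogates.

### 4.1 Above the Threshold: Every Utility Has a Surrogate

**Theorem 4.1.** *Let $0<\varepsilon\le1/2$, let $K$ be odd, and suppose that $d^2K\ge10^6N\varepsilon^{-2}\ln^2(1/\varepsilon)$. Then every utility $u$ has a plain $(d,K)$-surrogate $u^*$ with*

$$\varphi(u^*)=(1-\varepsilon)\,\varphi(u).$$

*It has at most $N+1$ validation tuples and size at most $4NK(120/\varepsilon)^{3d+1}$.*

The pipeline and model behind $u$ are arbitrary. The proof, in subsection C.3, uses convex duality to reduce the problem to imitating weighted votes among the source tuples. A random join of width $d$ amplifies a small relative margin in such a vote by a factor of order $d$. A majority over $K$ neighbors amplifies it by a further factor of order $\sqrt K$.

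### 4.2 Below the Threshold: A Characterization

Let $\mathcal B_Q$ be the set of $z\in\mathbb R^N$ such that

$$\Big|\sum_i z_i\Big|\le1,\qquad\|z\|_2\le1,\qquad\|z\|_{(j)}\le\sqrt Q\,\big(1+\ln(j/Q)\big)\quad\text{for }Q\le j\le N.$$

Up to a constant, the first two conditions hold for the Shapley vector of every utility. The next theorem says that (2) is the only further restriction on surrogates.

**Theorem 4.2.** *The Shapley vector of every $(d,K)$-surrogate lies in $3\mathcal B_Q$. Conversely, there is an absolute constant $c>0$ such that, for all $N$, $d$ and odd $K$, every vector in $c\mathcal B_Q$ is the Shapley vector of a plain $(d,K)$-surrogate.*

Thus negation, disjunction and arbitrary scoring rules together gain only a constant factor over plain KNN. We can also read off how much importance must shrink to fit into a surrogate.

**Corollary 4.1. (Optimal Scale)** *Let $K$ be odd and $Q\le N$. Let $\Lambda\le1$ be the largest number such that, for every utility $u$, the vector $\Lambda\varphi(u)$ is the Shapley vector of some $(d,K)$-surrogate. Then*

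$$\Lambda=\Theta\Big(\sqrt{Q/N}\,\big(1+\ln(N/Q)\big)\Big).$$

Both proofs are in subsection C.4.

## 5 Evaluation on Two Simple Pipelines

We apply the bounds to two examples. In the first, the model is already 1-NN, so only the pipeline needs approximating. In the second, the pipeline is already canonical, so only the model does.

### 5.1 Setup

**Standard Scaler.** Draw $N$ tuples independently and uniformly from three types.

| Type | Features | Label |
|---|---|---|
| A | $(1,0)$ | $+$ |
| B | $(0,1)$ | $-$ |
| O | $(0,0)$ | $-$ |

The single validation tuple has features $(1,1)$ and label $+$. A standard scaler is fitted on the training subset and applied to both training and validation data. The utility is the accuracy of Euclidean 1-NN, with ties resolved in favor of A. On subsets that lack a type, any convention depending only on the type counts is allowed.

**Logistic Regression.** Each of $N$ tuples has one feature in $\{-1,1\}$, which is also its clean label. Labels are flipped independently with probability $1/2$. The pipeline is the identity, and the model is $\ell_2$-regularized logistic regression without an intercept. The validation tuple has feature $1$ and label $+1$. The utility is $1$ if the fitted coefficient is positive and $0$ otherwise.

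### 5.2 Results

**Theorem 5.1.** *For every $0<\varepsilon<1$ there is $\kappa>0$ such that the following holds in both examples, for all large $N$, with probability at least $1-\varepsilon$ over the training data. Every $(d,K)$-surrogate $u^*$ of size $M$ with*

$$K\cdot\min\{d,\;2+\ln M\}^2\le\kappa N$$

*satisfies $\|\varphi(u^*)-\varphi(u)\|_r\ge(1-\varepsilon)\|\varphi(u)\|_r$ for all $1\le r\le\infty$.*

Such a surrogate is barely more accurate than the zero vector, even when it is chosen after seeing the data. Taking $\varepsilon=0.01$ here and $\varepsilon=1/2$ in Theorem 4.1 gives matching bounds.

**Corollary 5.1. (Width and Size)** *In both examples, for large $N$ and with probability at least $0.99$, the least width that achieves relative $\ell_2$ error at most $1/2$ is $\Theta(\sqrt{N/K})$ for every odd $K\le N$. For fixed odd $K$, the least size that achieves it is $\exp(\Theta(\sqrt N))$.*

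For the particular surrogate that Datascope uses, the order is wrong as well.

**Proposition 5.1. (Freezing)** *In the scaler example, with probability tending to one, the true Shapley value ranks every B tuple strictly above every A tuple, while the frozen scaler ranks every A tuple strictly above every B tuple.*

The proofs are in subsection C.5.

## 6 Related Work

Exact algorithms for KNN data valuation include those of Jia et al. (2019), Wang et al. (2024), Lyu & Peng (2026) and Zhang et al. (2026). The first two also bound the effect of distant neighbors when there is no pipeline. Standke & Kimelfeld (2025) study the complexity of Shapley values for aggregate queries. These works evaluate a given game. Lu et al. (2026) and Yang et al. (2026) justify particular proxy games under stability or locality assumptions. Our results instead quantify over a whole family of proxies.

The closest mathematical precedents come from the analysis of Boolean functions. At $p=1/2$, Lemma 3.1 has two classical counterparts: the $O(d)$ bound on the average sensitivity of width-$d$ DNFs (Boppana, 1997), and the square-root bound on the degree-one Fourier coefficients of decision trees (O'Donnell & Servedio, 2007). Kumar (2023) proves switching lemmas for gates over terms that become constant once $K$ terms are true. Fox & Sauermann (2020) prove related anti-concentration bounds for edge counts in hypergraphs. We know no earlier source for the joint bound $d\sqrt K$. The second-moment expansion in our proof is the discrete Skorokhod isometry (see Privault, 2008). The new step is the cancellation of its cross terms.

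Random terms of width $\sqrt N$ go back to Talagrand (1996). O'Donnell & Wimmer (2007) use them in showing that approximating majority under the uniform distribution takes DNF size $\exp(\Theta(\sqrt N))$. This anticipates the case $K=1$ of Corollary 5.1. The treatment of Shapley values as correlations, and their link to threshold functions, appears in De et al. (2017).

## 7 Conclusion and Outlook

For odd $K$, the Shapley vectors available to a KNN proxy over width-$d$ provenance are determined, up to a constant factor, by $d^2K$. All utilities can be approximated when $d^2K\gg N$, and a two-feature scaler cannot be when $d^2K\ll N$. An extension of Datascope that preserves values in general must therefore give up constant-time membership tests, sublinear neighborhoods, or the bounded additive KNN utility. It remains open which rankings can be preserved by surrogates that are cheap to construct.

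## A Discussion about the Scope of the Results

**Values and Rankings.** Theorem 5.1 concerns values on the scale of the utility. It has no analogue for rankings when the surrogate may depend arbitrarily on $u$, because Theorem 4.2 realizes a small positive multiple of every vector. If an additive metric is normalized so that its validation weights sum to $\rho$ instead of one, the bounds of Theorem 3.1 are multiplied by $\rho$.

**The Constructions.** Our plain surrogates join up to $d$ copies of the source table through a fixed table of keys, and they append some tuples that are always present. Key rows and appended tuples are not players. For $d=1$ this is a fork pipeline with padding. For $d>1$ we do not claim that it is canonical, and we do not claim that any of the surrogates can be found efficiently. The lower bounds apply to all three canonical classes.

## B Preliminary: Shapley Vectors and Lists

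**Basic Identities.** The Shapley vector is linear in $u$, and $\sum_i\varphi_i(u)=u(\mathbf1)-u(\mathbf0)$. Its $i$-th entry is also the expected marginal contribution of $i$ in a uniformly random order. Every function $F$ on the cube satisfies

$$\mathbb E_p[(x_i-p)F]=pq\,\mathbb E_p[\partial_iF]. \tag{4}$$

Apply (4) to $u-\frac12$ and use Cauchy–Schwarz. For all $s\in\mathbb R^N$ this gives

$$\Big|\sum_is_i\,\mathbb E_p[\partial_iu]\Big|\le\frac{\|s\|_2}{2\sqrt{pq}},\qquad\text{and hence}\qquad\|\varphi(u)\|_2\le\frac\pi2. \tag{5}$$

**Lists.** Let $K$ be odd. A *list* is a finite sequence of entries, each consisting of a label $\pm$ and a conjunction of at most $d$ unnegated variables. It must end with $K$ *padding* entries whose conjunctions are empty. Its game $f(x)$ is $1$ if the majority label of the first $K$ true entries is $+$, and $0$ otherwise.

Every convex combination of list games is the utility of a plain surrogate. To see this, put the $v$-th validation tuple at $3v\in\mathbb R$ with label $+$, and put the entries of its list at increasing positions in $(3v,3v+1)$. The padding ensures that its $K$ nearest neighbors come from its own list.

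Let $\mathcal P$ be the convex hull of the Shapley vectors of list games. It is a polytope, since there are finitely many Boolean games on $N$ players. It is invariant under permuting coordinates. It is also invariant under negation, since flipping all labels turns $f$ into $1-f$. The game $x_i$ comes from $K$ copies of $(+,x_i)$ followed by negative padding. Hence $\mathcal P$ contains the unit $\ell_1$ ball.

**Standard Tools.** Khintchine's inequality gives $\mathbb E|\sum_i w_i\xi_i|\ge\|w\|_2/\sqrt3$ for independent uniform signs $\xi_i$. We also use the majorization theorem (Marshall et al., 2011). If $y$ and $v$ have equal sums, and for every $j$ the $j$ largest entries of $y$ sum to at most the $j$ largest entries of $v$, then $y$ is a convex combination of permutations of $v$.

## C Proofs and Details

### C.1 Proof of Lemma 3.1

*Proof.* Order all terms by the position of their prepared tuple, and then by their order within its formula. Terms of different tuples count as distinct. A term is a witness exactly when it is true, no earlier term of its tuple is a witness, and fewer than $K$ earlier terms are witnesses.

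Let $g_i(x)=1$ if the variable $x_i$ occurs in a witness at $x$ or at the point obtained by flipping $x_i$. Otherwise let $g_i(x)=0$. The function $g_i$ does not depend on $x_i$.

*(One variable.)* We claim that $\partial_if=g_i\,\partial_if$. Suppose that $g_i=0$. Then a tuple selected at either value of $x_i$ is present at the other value. If the two selected sets differed, consider the earliest tuple that belongs to only one of them. At both points it is present and is preceded by the same selected tuples, of which there are fewer than $K$. So it is selected at both points, a contradiction. Hence $\partial_if=0$.

*(Two variables.)* Fix $i\ne j$ and all other coordinates, leaving a square with four corners. We claim that if no witness at any corner contains both $x_i$ and $x_j$, then $g_i$ or $g_j$ is constant on the square.

If neither variable occurs in a witness at any corner, both functions vanish. Otherwise, let $\tau$ be the earliest term that contains one of the two variables and is a witness at some corner $y$. By symmetry, assume that it contains $x_i$, and therefore not $x_j$. Let $y'$ be $y$ with $x_j$ flipped. Then $\tau$ is true at $y'$.

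By the choice of $\tau$, the witnesses at $y'$ that precede $\tau$ contain neither variable, so they are true at $y$. None belongs to the tuple of $\tau$, because $\tau$ is that tuple's first true term at $y$. They therefore belong to distinct earlier tuples that are present at $y$, and so there are fewer than $K$ of them. It follows that $\tau$ is a witness at $y'$ too. Thus $g_i=1$ on the whole square, which proves the claim.

*(Second moment.)* Choose signs $s_i\in\{-1,1\}$ with $s_i\mathbb E_p\partial_if\ge0$, and set

$$D=\sum_is_i(x_i-p)\,g_i.$$

Then $\mathbb E_pD=0$. By (4) and the first claim,

$$pq\sum_i|\mathbb E_p\partial_if|=\mathbb E_p\big[(f-\tfrac12)D\big]\le\tfrac12(\mathbb E_pD^2)^{1/2}.$$

Each value of $x_i$ has probability at least $pq$. The $i$-th diagonal term of $\mathbb E_pD^2$ therefore satisfies

$$pq\,\mathbb E_p g_i\le\Pr[x_i\text{ occurs in a witness at }x].$$

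For $i\ne j$, condition on the other coordinates. Then $g_i$ depends only on $x_j$, and $g_j$ only on $x_i$. So the conditional expectation of $(x_i-p)(x_j-p)g_ig_j$ equals $(pq)^2(\partial_jg_i)(\partial_ig_j)$. By the second claim, this is zero unless the two variables share a witness at some corner. Each corner has conditional probability at least $(pq)^2$. Consequently

$$\big|\mathbb E_p[(x_i-p)(x_j-p)g_ig_j]\big|\le\Pr[x_i\text{ and }x_j\text{ share a witness at }x].$$

Summing over all ordered pairs gives $\mathbb E_pD^2\le\mathbb E_p\sum_{\tau\text{ witness}}|\tau|^2\le Kd^2$. $\square$

### C.2 Proof of Theorem 3.1

*Proof.* By convexity, it suffices to treat the score $f$ of one validation tuple.

*(Width.)* If $Q\le j\le2Q$, then (5) gives $\|\varphi(f)\|_{(j)}\le\pi\sqrt{j}/2<3\sqrt Q$. Now let $j>2Q$. For any set $J$ of $j$ tuples, (5) and Lemma 3.1 give

$$\sum_{i\in J}|\mathbb E_p\partial_if|\le\frac12\min\Big\{\sqrt{\frac j{pq}},\ \frac{\sqrt Q}{pq}\Big\}.$$

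Use the symmetry about $p=1/2$ and split the integral at $p=Q/j$. This yields

$$\sum_{i\in J}|\varphi_i(f)|\le2\sqrt j\,\arcsin\sqrt{Q/j}+\sqrt Q\,\ln(j/Q).$$

The first summand is at most $(\pi/\sqrt2)\sqrt Q$, which proves (2).

*(Size.)* Let $Z$ be the largest number of literals in a true term, with $Z=0$ if no term is true. A term $\tau$ is true with probability at most $(1-pq)^{|\tau|}\le e^{-pq|\tau|}$. A union bound gives $\Pr[pqZ>\ln M+t]\le e^{-t}$ for $t\ge0$. Hence $(\mathbb E_pZ^2)^{1/2}\le(2+\ln M)/(pq)$.

Put $G=\sqrt K(2+\ln M)$. Lemma 3.1 now gives $\sum_i|\mathbb E_p\partial_if|\le G/(2p^2q^2)$. Together with (5), this shows that for every $a>0$,

$$\|\varphi(f)\|_1\le\int_0^a\sqrt{2N/p}\,dp+\int_a^\infty\frac{4G}{p^2}\,dp=2\sqrt{2Na}+\frac{4G}a.$$

Taking $a=(G^2/N)^{1/3}$ proves (3). $\square$

### C.3 Proof of Theorem 4.1

**Weighted Votes.** For $w\in\mathbb R^N$ with $\sum_iw_i=0$, define

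$$L(x)=\sum_iw_ix_i,\qquad H(w)=\int_0^1\frac{\mathbb E_p\max\{L,0\}}{pq}\,dp.$$

For every $p$ we have $L=\sum_iw_i(x_i-p)$, so $\mathbb E_pL=0$ and $\mathbb E_p|L|\le\sqrt{pq}\,\|w\|_2$. By (4), every utility satisfies

$$\langle w,\varphi(u)\rangle=\int_0^1\frac{\mathbb E_p[uL]}{pq}\,dp\le H(w), \tag{6}$$

with equality for $u=\mathbb 1\{L>0\}$.

Let $x'$ be an independent copy of $x$. Each $x_i-x_i'$ is distributed as a uniform sign times an independent bit of mean $2pq$. By Jensen's and Khintchine's inequalities,

$$\mathbb E_p|L|\ge\tfrac12\mathbb E|L(x)-L(x')|\ge pq\|w\|_2/\sqrt3.$$

Since $\mathbb E_p\max\{L,0\}=\frac12\mathbb E_p|L|$, we obtain

$$H(w)\ge\|w\|_2/4. \tag{7}$$

**Lemma C.1.** *Let $K$ be odd, $0<\eta\le1/2$ and $Q\ge N\eta^{-2}\ln^2(1/\eta)$. Let $w$ be a unit vector with sum zero, and let $b_0,b_1\in\{0,1\}$. There is a list with at most $2K\eta^{-3d-1}$ entries whose game satisfies $f(\mathbf0)=b_0$, $f(\mathbf1)=b_1$ and $\langle w,\varphi(f)\rangle\ge H(w)-30\eta$.*

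*Proof.* Let $\ell=\|w\|_1\in[1,\sqrt N]$, and define probability distributions $\mu_\pm(i)=2\max\{\pm w_i,0\}/\ell$. Generate an infinite sequence of independent entries as follows. Choose a uniform label $\sigma$, sample $d$ indices independently from $\mu_\sigma$, and take the conjunction of their variables. Our list consists of the first $m=\lceil K\eta^{-3d-1}\rceil$ entries, followed by padding that makes $f(\mathbf0)=b_0$. Its length is $m+K\le2K\eta^{-3d-1}$.

By (6), the loss of this list is

$$H(w)-\langle w,\varphi(f)\rangle=\int_0^1\frac{\mathbb E_p\big[|L|\cdot\mathbb 1\{f\ne\mathbb 1\{L>0\}\}\big]}{pq}\,dp\ \ge\ 0.$$

Write $\alpha=\sum_i\mu_+(i)x_i$, $\beta=\sum_i\mu_-(i)x_i$ and $W=\sum_i|w_i|x_i$. Then $L=\ell(\alpha-\beta)/2$ and $W=\ell(\alpha+\beta)/2$. We bound the expected loss by covering all errors with four cases.

*(Extreme $p$.)* The range $p\notin[\eta^2,1-\eta^2]$ contributes at most $4\arcsin\eta\le5\eta$.

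*(Small $W$.)* Suppose that $p\ge\eta^2$ and $W<\eta^3\ell$. The variable $W$ has mean $p\ell\ge2\eta^3\ell$ and variance $pq$. By Chebyshev's inequality, this event has probability at most $4q/(p\ell^2)$. On it, $|L|\le W<\eta^3\ell$. The contribution is at most $(4\eta^3/\ell)\int_{\eta^2}^1p^{-2}dp\le4\eta$.

*(Too few true entries.)* Fix $x$ with $W\ge\eta^3\ell$. Each entry is true with probability $(\alpha^d+\beta^d)/2\ge\eta^{3d}$, by convexity. The position of the $K$-th true entry thus has mean at most $K\eta^{-3d}$, and it exceeds $m$ with probability at most $\eta$. This case contributes at most $\eta\int_0^1(pq)^{-1/2}dp=\pi\eta$.

*(Wrong majority.)* Fix $x$ with $L\ne0$, and put $\rho=|L|/W$. The true entries of the infinite sequence have independent labels, with odds $\alpha^d:\beta^d$. If $\alpha\beta=0$, all these labels agree with the sign of $L$. Otherwise, the Chernoff bound shows that the majority of the first $K$ disagrees with that sign with probability at most

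$$\Big(\frac{2(\alpha\beta)^{d/2}}{\alpha^d+\beta^d}\Big)^K=\cosh(d\operatorname{artanh}\rho)^{-K}\le\frac1{1+Q\rho^2/2}\le\frac1{\sqrt Q\,\rho}.$$

So $|L|$ times this probability is at most $W/\sqrt Q$. The contribution is at most

$$\int_0^{1-\eta^2}\frac{p\ell}{\sqrt Q\,pq}\,dp\le2\sqrt{N/Q}\,\ln(1/\eta)\le2\eta.$$

In total, the expected loss is less than $15\eta$. The value $f(\mathbf1)$ is determined by the majority of $K$ uniform labels, so it equals $b_1$ with probability $1/2$. Because the loss is nonnegative, conditioning on this event at most doubles its expectation. $\square$

*Proof of Theorem 4.1.* Set $\eta=\varepsilon/120$. Since $\ln(1/\eta)\le8\ln(1/\varepsilon)$ and $(8\cdot120)^2<10^6$, Lemma C.1 applies. Let $\mathcal P'\subseteq\mathcal P$ be the convex hull of the Shapley vectors of lists with at most $2K\eta^{-3d-1}$ entries.

Write any $s\in\mathbb R^N$ as $\bar s\mathbf1+w$, where $w$ has sum zero. If $w\neq0$, apply the lemma to $w/\|w\|_2$, choosing $b_0,b_1$ so that $\bar s(b_1-b_0)=|\bar s|$. If $w=0$, use the game $x_1$ or $1-x_1$. With (7), we get

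$$\max_{z\in\mathcal P'}\langle s,z\rangle\ge|\bar s|+H(w)-30\eta\|w\|_2\ge(1-\varepsilon)\big(|\bar s|+H(w)\big). \tag{8}$$

By (6), the right side is at least $\langle s,(1-\varepsilon)\varphi(u)\rangle$. So no hyperplane separates $(1-\varepsilon)\varphi(u)$ from the polytope $\mathcal P'$, and this vector belongs to $\mathcal P'$. By Carathéodory's theorem, $N+1$ lists suffice to express it. Their total length is at most $4NK\eta^{-3d-1}$. $\square$

We record a consequence for later use.

**Lemma C.2.** *Let $K$ be odd and $C_0=2\cdot10^6$. If $z$ has sum zero, $\|z\|_2\le1/8$, and at most $Q/C_0$ nonzero entries, then $z\in\mathcal P$.*

*Proof.* Work with the players in the support of $z$, since unused players do not affect Shapley values. On these players, (8) holds with $\varepsilon=1/2$. By (7), $\langle s,z\rangle=\langle w,z\rangle\le\|w\|_2/8\le H(w)/2$. The same separation argument applies. $\square$

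### C.4 Proofs of Theorem 4.2 and Corollary 4.1

Let $K$ be odd, $R=\min\{Q,N\}$ and $n=\lfloor N/2\rfloor$. We first construct one vector whose entries decay as slowly as (2) permits.

**Lemma C.3.** *If $N\ge200$, then $\mathcal P$ contains a vector with entries $v_1,\dots,v_n,-v_1,\dots,-v_n$, and one further zero if $N$ is odd, such that all $v_j\ge0$ and*

$$v_j\ge\frac{c\sqrt R}{\max\{j,R\}}\qquad\text{for }j\le n/2.$$

*Proof.* Name $2n$ of the source tuples $(+,1),\dots,(+,n)$ and $(-,1),\dots,(-,n)$. Put $k=(K+1)/2$, $\nu=\max\{1,R/200\}$ and $\lambda=k/\nu^d$.

For each sign $\sigma$ and each $(i_1,\dots,i_d)\in\{1,\dots,n\}^d$, create an independent Poisson$(\lambda)$ number of entries. Each has label $\sigma$ and requires the tuples $(\sigma,i_1),\dots,(\sigma,i_d)$. Its *level* is $\max\{i_1,\dots,i_d\}$. Sort the entries by level, with positive entries first within a level, and append negative padding. Let $F$ be the expected game of this random list. Then $\varphi(F)\in\mathcal P$.

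*(Reduction to a race.)* Fix $x$. Let $a_r$ and $b_r$ count the positive and negative source tuples in $x$ with index at most $r$. As a process in $r$, the number of true positive entries up to level $r$ is distributed as a unit-rate Poisson process observed at the times $\lambda a_r^d$. It reaches $k$ when $a_r$ reaches

$$T=\big\lceil\nu(\Gamma/k)^{1/d}\big\rceil,\qquad\Gamma\sim\mathrm{Gamma}(k,1).$$

The negative entries give an independent copy $T'$. The label that first collects $k$ votes wins, so $F=\mathbb E F_{T,T'}$, where

$$F_{t,t'}(x)=\mathbb 1\{\exists\, r\le n:\ a_r\ge t\text{ and }b_{r-1}<t'\}.$$

These games are nondecreasing in the positive tuples and nonincreasing in the negative ones.

The tuple $(+,j)$ is pivotal for $F_{t,t'}$ whenever, for some $r\ge j$, the following three conditions hold:

- $(-,r)$ is in $x$;
- $b_{r-1}=t'-1$;
- exactly $t-1$ of the other $r-1$ positive tuples with index at most $r$ are in $x$.

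These events are disjoint for different $r$. Averaging over $T$ and $T'$ gives

$$\varphi_{(+,j)}(F)\ge\sum_{r=j}^n\int_0^1p\,h_r(p)^2\,dp,\qquad h_r(p):=\Pr[\mathrm{Bin}(r-1,p)=T-1], \tag{9}$$

where the binomial variable is independent of $T$.

*(Concentration of $T$.)* We have $\Pr[\Gamma<k/8]\le(k/8)^k/k!\le e/8$ and $\Pr[|\Gamma/k-1|>3/\sqrt k]\le1/9$. With probability at least $1/2$, neither event occurs. The derivative of $y^{1/d}$ is at most $8/d$ for $y\ge1/8$, and $d^2k\ge Q/2\ge\nu/2$. So with probability at least $1/2$,

$$|T-\nu|\le35\sqrt\nu\qquad\text{and}\qquad\nu/8\le T\le36\nu. \tag{10}$$

*(Bounding the integral.)* Let $r\ge36\nu$, and let $t$ be a value of $T$ satisfying (10). The function $p\mapsto p\Pr[\mathrm{Bin}(r-1,p)=t-1]$ is $t/(r(r+1))$ times the density of $\mathrm{Beta}(t+1,r-t+1)$. This distribution has mean $(t+1)/(r+2)$ and variance at most $37\nu/(r+2)^2$. By Chebyshev's inequality, it gives mass at least $3/4$ to

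$$I=\{p\in[0,1]:|(r+2)p-\nu|\le50\sqrt\nu\}.$$

Hence $\int_Ip\,h_r\,dp\ge c\nu/r^2$, while $\int_Ip\,dp\le C\nu^{3/2}/r^2$. By Cauchy–Schwarz,

$$\int_0^1p\,h_r^2\,dp\ge\frac{(\int_Ip\,h_r\,dp)^2}{\int_Ip\,dp}\ge\frac{c\sqrt\nu}{r^2}.$$

Since $N\ge200$, we have $36\nu\le n/2$. For $j\le n/2$, summing in (9) over $r\ge\max\{j,36\nu\}$ gives $\varphi_{(+,j)}(F)\ge c\sqrt R/\max\{j,R\}$. Also, $\varphi_{(-,j)}(F)\le0\le\varphi_{(+,j)}(F)$ for every $j$.

Finally, swap $(+,j)$ with $(-,j)$ for all $j$ in $\varphi(F)$, negate the result, and average it with $\varphi(F)$. This vector lies in $\mathcal P$ and has the required form. $\square$

*Proof of Theorem 4.2.* The first assertion follows from (2), (5) and $|\sum_i\varphi_i|\le1$. For the second, we take $z\in\mathcal B_Q$ and show that $z\in C\mathcal P$. If $N<200$, this follows from $\|z\|_1\le\sqrt{200}$. Assume $N\ge200$.

*(Large entries.)* Let $n_0=\max\{1,\lfloor R/C_0\rfloor\}$. Obtain $y$ from $z$ by replacing its $n_0$ entries of largest absolute value with their mean. Then $z-y$ has sum zero and Euclidean norm at most one. It vanishes if $n_0=1$, and otherwise it lies in $8\mathcal P$ by Lemma C.2.

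Moreover, $\|y\|_\infty\le n_0^{-1/2}\le C/\sqrt R$. Since $y$ is an average of permutations of $z$, we also have $\|y\|_{(j)}\le\|z\|_{(j)}$ for all $j$.

*(The mean.)* Write $y=\bar y\mathbf1+y'$, where $y'$ has sum zero. Then $|\bar y|\le1/N$, so $\bar y\mathbf1\in\mathcal P$.

*(The remainder.)* Put $\Psi(j)=\sum_{i=1}^j\sqrt R/\max\{i,R\}$. This equals $j/\sqrt R$ for $j\le R$, and it is at least $\frac12\sqrt R(1+\ln(j/R))$ for $j>R$. The latter case occurs only when $R=Q$. The preceding bounds therefore give $\|y'\|_{(j)}\le C\Psi(j)$ for all $j$. Because $y'$ has sum zero, its $j$ largest entries sum to at most $C\Psi(\min\{j,N-j\})$.

Let $v$ be the vector of Lemma C.3. For $j\le n$, its $j$ largest entries sum to at least $c\Psi(\min\{j,\lfloor n/2\rfloor\})$. By concavity of $\Psi$, this is at least $(c/3)\Psi(j)$. By the symmetry of $v$, the sum is at least $(c/3)\Psi(\min\{j,N-j\})$ for every $j$. The majorization theorem now gives $y'\in C\mathcal P$.

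Adding the three parts proves that $z\in C\mathcal P$. $\square$

*Proof of Corollary 4.1.* Let $g(t)=(1+\ln t)/\sqrt t$. This function increases from $1$ to $2/\sqrt e$ on $[1,e]$ and decreases afterwards. So $g(t')\le(2/\sqrt e)\,g(t)$ whenever $1\le t\le t'$.

By (5), every utility has $\|\varphi(u)\|_{(j)}\le\pi\sqrt j/2$. Since $\pi/\sqrt e<2$, it follows that $\frac12g(N/Q)\,\varphi(u)\in\mathcal B_Q$. Theorem 4.2 gives $\Lambda\ge c\,g(N/Q)$.

The upper bound is trivial for $N=1$. For $N\ge2$, let $w$ have $n$ entries equal to $1$, $n$ entries equal to $-1$, and any remaining entry zero. By (6) and (7), the utility $u=\mathbb 1\{L>0\}$ has $\|\varphi(u)\|_1\ge H(w)\ge c\sqrt N$. Comparing with (2) at $j=N$ gives $\Lambda\le C\,g(N/Q)$. $\square$

### C.5 Proofs of Theorem 5.1 and Proposition 5.1

**The Two Utilities.** In the scaler example, let $a,b,o$ be the type counts of a subset, and let $m=a+b+o$. Suppose that all three counts are positive. The feature variances are $\sigma_1^2=a(m-a)/m^2$ and $\sigma_2^2=b(m-b)/m^2$, so

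$$\sigma_1^2-\sigma_2^2=(a-b)\,o/m^2.$$

After scaling, the squared distances from the validation tuple to types A, B and O are $\sigma_2^{-2}$, $\sigma_1^{-2}$ and $\sigma_1^{-2}+\sigma_2^{-2}$, respectively. Hence $u=1-\chi$ on these subsets, where $\chi=\mathbb 1\{a>b\}$.

In the regression example, call clean tuples type A and flipped tuples type B. The training objective is strictly convex, and its derivative at zero is a positive multiple of $b-a$. Hence $u=\chi$.

**Their Shapley Values.** Fix $\gamma>1$. By Chebyshev's inequality, with probability at least $1-\gamma^{-2}$ every type count in the full dataset is within $\gamma\sqrt N$ of its mean. Assume this event. For large $N$, each type then has at least $N/4$ members.

Let $n_A$ and $n_B$ be the full counts. By (1), tuples of types A and B have the respective values

$$\varphi_A(\chi)=\int_0^1\Pr[\mathrm{Bin}(n_A-1,p)=\mathrm{Bin}(n_B,p)]\,dp,$$

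$$\varphi_B(\chi)=-\int_0^1\Pr[\mathrm{Bin}(n_A,p)=\mathrm{Bin}(n_B-1,p)+1]\,dp,$$

where the binomial variables are independent. For $p\in[1/4,3/4]$, the two sides of each equality have variances $\Theta(N)$ and means that differ by $O_\gamma(\sqrt N)$. By the de Moivre–Laplace local limit theorem, both sides give probability $\Omega_\gamma(N^{-1/2})$ to each integer within $\sqrt N$ of $n_Ap$. Both integrals are therefore $\Omega_\gamma(N^{-1/2})$. Type O has value zero in $\chi$.

For the scaler, consider the difference $\Delta=u-(1-\chi)$. It has absolute value at most one, and it vanishes unless a type is missing. In a random order, the prefix of length $k$ misses a type with probability at most $3(3/4)^k$. Each prefix enters at most two marginal contributions, so

$$\|\varphi(\Delta)\|_1\le2\sum_{k\ge0}3(3/4)^k=24.$$

Tuples of the same type are symmetric, which gives $\|\varphi(\Delta)\|_\infty\le96/N$.

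In both examples, then, $\varphi(u)$ is constant on each type. For large $N$ and some $c_\gamma>0$,

$$|\varphi_A(u)|,\ |\varphi_B(u)|\ge c_\gamma/\sqrt N,\qquad|\varphi_O(u)|\le96/N. \tag{11}$$

For the scaler, we also have $\varphi_A(u)<0<\varphi_B(u)$.

*Proof of Theorem 5.1.* Take $\gamma=\varepsilon^{-1/2}$, and let $\delta>0$ be small. By Theorem 3.1, we can choose $\kappa$ so that every surrogate in the statement has $\|\varphi(u^*)\|_1\le\delta^2\sqrt N$.

At most $\delta N$ tuples then have $|\varphi_i(u^*)|>\delta/\sqrt N$. They form at most a $4\delta$ fraction of each type. By (11), every other tuple of type A or B satisfies

$$|\varphi_i(u^*)-\varphi_i(u)|\ge(1-\delta/c_\gamma)\,|\varphi_i(u)|.$$

Again by (11), deleting the coordinates of type O changes $\|\varphi(u)\|_r$ by a factor $1-O_\gamma(N^{-1/2})$, uniformly in $r$. Therefore

$$\|\varphi(u^*)-\varphi(u)\|_r\ge(1-4\delta)(1-\delta/c_\gamma)\big(1-O_\gamma(N^{-1/2})\big)\|\varphi(u)\|_r.$$

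Choosing $\delta$ small and $N$ large finishes the proof. $\square$

*Proof of Proposition 5.1.* The true values satisfy $\varphi_A(u)<0<\varphi_B(u)$ with probability tending to one, since $\gamma$ above is arbitrary.

Now freeze the scaler, and assume that the full dataset contains all three types. Give the empty set utility zero; any other choice shifts all Shapley values equally. If $n_A\le n_B$, the order by distance is A, B, O, and the utility is $\mathbb 1\{a\ge1\}$. Otherwise the order is B, A, O, and the utility is $\mathbb 1\{a\ge1,\ b=0\}$.

Both games are nondecreasing in A tuples and nonincreasing in B tuples, and each A tuple is pivotal for some subset. Hence the frozen values satisfy $\varphi_A>0\ge\varphi_B$. $\square$
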